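# One random minibatch suffices: logarithmic and square-root thresholds for convex problems with linearly regular functional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a strongly convex function in $\mathbb R^n$ under a possibly infinite family of non-smooth convex constraints. Subgradients are bounded, and the constraints are sampled independently and are linearly regular in expectation, with condition number $\kappa$. The minibatch algorithms of Nedić and Necoara observe new constraints at every iteration. We determine how far the number of observations can be reduced when one minibatch of size $N$ is drawn and then reused. There are two thresholds. The minibatch defines exactly the same minimizer as the whole family with probability at least $1-2n(1-1/\kappa)^N$, so about $\kappa\ln n$ observations suffice for convergence. About $\kappa\sqrt n$ observations, up to logarithmic factors, preserve the $\mathcal O(1/t)$ rate for suboptimality and for the squared distance to the minimizer. For $\kappa\ge4$ and $N\ge\kappa$, a polyhedral example shows that the first threshold is sharp, including its leading constant, and that the second is sharp for these algorithms up to logarithmic factors.

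## 1 Introduction

When a convex problem has a huge or infinite number of constraints, it is natural to enforce only a few randomly chosen ones at a time. Nedić and Necoara [15] alternate a subgradient step for the objective with Polyak steps for a random minibatch of constraints, taken in parallel or sequentially. They prove $\mathcal O(1/t)$ rates under strong convexity and linear regularity. One of their motivations is a feasible set that is unknown and must be learned from observations. In that situation observations are a cost of their own, and the guarantees of [15] use a number of them proportional to the inverse of the accuracy. A larger minibatch improves the feasibility estimate of their sequential method exponentially, but the suboptimality estimate stays of order $1/t$.

*Contributions.* We study what can be achieved with a single minibatch of $N$ independently sampled constraints, drawn once and stored. The assumptions are those of [15]: strong convexity, bounded subgradients and linear regularity with condition number $\kappa$ (Section 1.1).

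1. **Exactness.** The problem restricted to the minibatch has the same minimizer as the original problem with probability at least $1-2n(1-1/\kappa)^N$ (Theorem 1). No smoothness, polyhedrality or interior point is needed. No procedure can recover the minimizer exactly from essentially fewer observations (Remark 1).

2. **Rate.** Suppose $N$ is of order $\kappa(\sqrt{n\ln t}+\ln(t/\delta))$. Then, with probability $1-\delta$, both algorithms of [15], run on the stored constraints with feasibility stepsize in $(0,2)$, have expected suboptimality and squared distance to the minimizer of order $\kappa/t$ (Theorem 3). The reason is that a penalty with a dimension-free weight is then nearly exact (Theorem 2).

3. **Lower bounds.** For $\kappa\ge4$ and $N\ge\kappa$, one construction matches both thresholds (Theorem 4 and Corollary 1). The error of the minibatch problem can stay of order $\kappa/N$ until $N$ is within $\mathcal O(\kappa\ln\ln n)$ of the first threshold. The error of the two algorithms at time $t\gg N/\kappa$ can stay of order $\kappa/N$ until $N$ reaches $\kappa\sqrt n$, up to logarithmic factors.

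These results count observed constraints, not subgradient evaluations. With a stored minibatch we obtain the rate $\mathcal O(1/t)$ for the violation of the stored constraints, but only $\mathcal O(1/\sqrt t)$ for the distance to the full feasible set, where [15] obtains $\mathcal O(1/t)$ with fresh samples.

*Related works.* Random feasibility steps go back to [16, 14]. The methods of [15] and the later methods in [8, 13, 6] draw new constraints throughout the run, so their guarantees use at least as many observations as iterations.

Solving the problem on a fixed sample is known as the scenario approach [3, 4]. Under our assumptions an infeasible point violates a random constraint with probability at least $1/\kappa$. Scenario theory therefore gives exactness from $\mathcal O(\kappa(n+\ln(1/\delta)))$ samples. This is the best earlier bound known to us, and Theorem 1 replaces $n$ in it by $\ln n$. Bounds on violation probabilities based on margins or VC dimension [10, 9] need additional structure. Exact recovery with exponentially small failure probability is also known for sample averages of objectives with a sharp minimum [19]. For general stochastic convex objectives, empirical minimization needs a sample size linear in $n$ [7, 5]. When the constraint sets are subspaces, the matrix Chernoff bound [21] shows that $\mathcal O(\kappa\ln n)$ samples give both exactness and good conditioning. For general convex sets we find that these two properties appear at very different sample sizes.

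The proof of Theorem 2 uses two known ideas. One is reweighting a distribution by a function of a linear form, as done by Barak, Kothari and Steurer [1] following Lovett's work on the log-rank conjecture [11]. The other is the block argument of Lugosi and Mendelson [12]. Our example uses a direction missed by all samples, as in Feldman [7]. Its new ingredient is a chain of scales that makes linear regularity hold exactly, with a constant independent of the dimension.

*Notation.* We use the Euclidean inner product and norm. We write $\Pi_X$ for the projection onto $X$, $a^+=\max\{a,0\}$ and $[m]=\{1,\dots,m\}$. The indicator vector of a set $I$ is $\mathbf 1_I$, the all-ones vector is $\mathbf 1$, and $e_j$ are the coordinate vectors. A subgradient of $f$ at $x$ is denoted by $s_f(x)$. The letter $C$ denotes absolute constants, which may differ between statements.

*Outline.* Section 2 proves exactness, and Section 3 analyzes the algorithms with a stored minibatch. Section 4 contains the example, and Section 5 discusses extensions.

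### 1.1 Problem formulation

We consider the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in X=Y\cap\bigcap_{\omega\in\mathscr A}X_\omega,\qquad X_\omega=\{x\mid g_\omega(x)\le0\}. \tag{1}
$$

The functions $f,g_\omega:\mathbb R^n\to\mathbb R$ are convex. The index $\omega$ has a distribution $\mathbf P$ on $\mathscr A$, and $g_\omega(x)$ is measurable in $\omega$. Measurability of the derived sets and selections used below is standard [18, Chapter 14].

**Assumption 1.** The following hold.

(a) The set $Y$ is closed and convex, and $X\neq\emptyset$.

(b) There are $\mu,M_f>0$ such that, for all $x,y\in Y$ and $s_f(x)\in\partial f(x)$,
$$f(y)\ge f(x)+\langle s_f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2,\qquad \|s_f(x)\|\le M_f.$$

(c) All subgradients of all $g_\omega$ at points of $Y$ have norm at most $M_g$.

**Assumption 2.** There is $c>0$ such that $\operatorname{dist}^2(y,X)\le c\,\mathsf E[(g_\omega^+(y))^2]$ for all $y\in Y$.

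The condition number is $\kappa=cM_g^2$. We take $\kappa\ge1$, which is automatic when $X\ne Y$ [15, Lemma 1]. Assumption 1(b) gives $\mu\|x-y\|\le 2M_f$ on $Y$, so $Y$ is compact. Let $x^*$ be the unique solution of (1) and let $f^*=f(x^*)$.

Denote by $\mathcal N$ and $\mathcal N_Y$ the normal cones of $X$ and $Y$ at $x^*$. By optimality there is $u\in\mathcal N$ with $-u\in\partial f(x^*)$. Thus $\|u\|\le M_f$ and

$$
f(x)-f^*\ge-\langle u,x-x^*\rangle+\tfrac\mu2\|x-x^*\|^2\qquad\forall x\in Y. \tag{2}
$$

## 2 Exact solution from a single minibatch

Throughout, $J=(\omega_1,\dots,\omega_N)$ consists of independent samples from $\mathbf P$. Define

$$
X_J=Y\cap\bigcap_{i=1}^NX_{\omega_i},\qquad x_J=\operatorname*{argmin}_{x\in X_J}f(x),\qquad G_J(x)=\Big(\frac1N\sum_{i=1}^N(g^+_{\omega_i}(x))^2\Big)^{1/2}.
$$

Let $\mathcal N_J$ be the normal cone of $X_J$ at $x^*$, so that $\mathcal N_Y\subseteq\mathcal N_J\subseteq\mathcal N$. By (2), we have $x_J=x^*$ whenever $u\in\mathcal N_J$.

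### 2.1 Preliminary results

We first put Assumption 2 in dual form. It is important that the conclusion holds for every normal vector, and not only for $u$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $v\in\mathcal N$. There are $\nu\in\mathcal N_Y$ and measurable $\lambda_\omega\ge0$ and $z_\omega\in\lambda_\omega\partial g^+_\omega(x^*)$ such that*
$$v=\nu+\mathsf E[z_\omega],\qquad \mathsf E[\lambda_\omega^2]\le c\|v\|^2.$$
*In particular, $z_\omega\in\mathcal N$, $z_{\omega_i}\in\mathcal N_J$, and*
$$
\mathsf E\|z_\omega\|^2\le\kappa\|v\|^2,\qquad \langle z_\omega,x-x^*\rangle\le\lambda_\omega g_\omega^+(x)\quad\forall x. \tag{3}
$$

*Proof.* The set $\partial g_\omega^+(x^*)$ is compact and convex, contains $0$, and lies in the ball of radius $M_g$. Its support function $h_\omega\geq 0$ is the directional derivative of $g^+_\omega$ at $x^*$. The function $H(y)=(\mathsf E[h_\omega(y)^2])^{1/2}$ is positively homogeneous and Lipschitz.

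For $y\in Y-x^*$ and $\tau\in(0,1]$ we have
$$
\tau\langle v,y\rangle\le\|v\|\operatorname{dist}(x^*+\tau y,X)\le\sqrt c\,\|v\|\big(\mathsf E[(g^+_\omega(x^*+\tau y))^2]\big)^{1/2}.
$$
Divide by $\tau$ and let $\tau\downarrow0$. Dominated convergence gives
$$
\langle v,y\rangle\le\sqrt c\,\|v\|H(y). \tag{4}
$$
This extends to the closed cone generated by $Y-x^*$, which is the polar of $\mathcal N_Y$.

Consider the pairs $(\lambda,z)\in L^2$ with $\lambda_\omega\ge0$ and $z_\omega\in\lambda_\omega\partial g_\omega^+(x^*)$ almost surely, and with $\mathsf E[\lambda_\omega^2]\le c\|v\|^2$. They form a bounded closed convex set, which is weakly compact. Hence the set $U$ of the corresponding vectors $\mathsf E[z_\omega]$ is compact and convex.

If $v\notin U+\mathcal N_Y$, separation gives $y$ in the polar of $\mathcal N_Y$ with $\langle v,y\rangle>\max_{w\in U}\langle w,y\rangle$. Take $\lambda_\omega$ proportional to $h_\omega(y)$, and select $z_\omega$ measurably with $\langle z_\omega,y\rangle=\lambda_\omega h_\omega(y)$. This shows that the maximum is at least $\sqrt c\|v\|H(y)$, contradicting (4). The representation of $v$ follows, after setting $(\lambda,z)=0$ on a null set. The remaining claims follow from $\|z_\omega\|\le M_g\lambda_\omega$ and the subgradient inequality. $\square$

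**Lemma 2.** *Let $v,\nu,z_\omega$ be as in Lemma 1.*

*(a) There is a subspace $W$ that contains $v$ and, almost surely, $\nu+z_\omega$, and has the following property: for each $w\in W$, we have $v+\tau w\in\mathcal N$ for all sufficiently small $|\tau|$.*

*(b) If $v$ lies in a face $F$ of $\mathcal N$, then $\nu\in F$ and $z_\omega\in F$ almost surely.*

*Proof.* Let $V\subseteq\mathcal N$ be the closed convex cone generated by the support of $\nu+z_\omega$, and let $W$ be its span. The mean $v$ lies in $V$. If it were not interior to $V$ relative to $W$, some nonzero $a\in W$ would satisfy $\langle a,\cdot\rangle\le0$ on $V$ and $\langle a,v\rangle=0$. Then $\langle a,\nu+z_\omega\rangle=0$ almost surely, so $a\perp W$, a contradiction. This proves (a).

By (a), almost surely $v$ is the sum of $\tau\nu$, $\tau z_\omega$ and a third vector of $\mathcal N$, for some $\tau>0$. A face of $\mathcal N$ that contains such a sum contains each of its terms. This proves (b). $\square$

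### 2.2 Convergence rates in the minibatch size

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then, for every $N\ge1$,*
$$
\mathsf{Pr}\{x_J\ne x^*\}\le2n\Big(1-\frac1\kappa\Big)^N,\qquad 0\le\mathsf E[f^*-f(x_J)]\le\frac{\kappa M_f^2}{2\mu N}.
$$
*In particular, $x_J=x^*$ with probability at least $1-\delta$ when $N\ge\kappa\ln(2n/\delta)$.*

*Proof.* Let $\mathcal L=\mathcal N\cap(-\mathcal N)$ and $\ell=\dim\mathcal L$. Then $\mathcal N=\mathcal L+(\mathcal N\cap\mathcal L^\perp)$. The closed cone $\mathcal N\cap\mathcal L^\perp$ contains no line, so it is generated by its extreme rays [17, Theorem 18.5]. By Carathéodory's theorem, $u$ is the sum of a vector of $\mathcal L$ and at most $n-\ell$ nonzero vectors on such rays. We fix this decomposition before drawing $J$.

*Extreme rays.* Let $r$ be one of these nonzero vectors, and apply Lemma 1 to $v=r$. The set $\mathcal L+\mathbb R_+r$ is a face of $\mathcal N$, so by Lemma 2(b) it contains $\nu$ and almost every $z_\omega$.

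If $\nu\notin\mathcal L$, then $r\in\mathcal N_Y+\mathcal L$. Otherwise, write the projection of $z_\omega$ onto $\mathcal L^\perp$ as $a_\omega r$, with $a_\omega\ge0$. Then $\mathsf E[a_\omega]=1$, and $\mathsf E[a_\omega^2]\le\kappa$ by (3). The Cauchy–Schwarz inequality gives $\mathsf{Pr}\{a_\omega>0\}\ge1/\kappa$. In both cases,
$$
\mathsf{Pr}\{r\notin\mathcal N_J+\mathcal L\}\le(1-1/\kappa)^N. \tag{5}
$$

*The subspace $\mathcal L$.* Here we use the contraction argument of the randomized Kaczmarz method [20]. Let $V_i=\mathcal L\cap\mathcal N_{(\omega_1,\dots,\omega_i)}$, with $V_0=\mathcal L\cap\mathcal N_Y$. These closed convex cones increase with $i$.

Fix a unit vector $e\in\mathcal L$, condition on $\omega_1,\dots,\omega_i$, and apply Lemma 1 to $v=e-\Pi_{V_i}[e]\in\mathcal L$. Since $\mathcal L$ is a face of $\mathcal N$, we have $\nu\in V_i$ and, almost surely, $z_{\omega_{i+1}}\in V_{i+1}$. Since $v$ is polar to $V_i$, we have $\langle v,\nu\rangle\le0$, and hence $\mathsf E\langle v,z_\omega\rangle\ge\|v\|^2$. Therefore
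$$
\mathsf E[\operatorname{dist}^2(e,V_{i+1})\mid\omega_1,\dots,\omega_i]\le\mathsf E\|v-z_\omega/\kappa\|^2\le(1-1/\kappa)\operatorname{dist}^2(e,V_i).
$$
It follows that $\mathsf E[\operatorname{dist}^2(e,V_N)]\le(1-1/\kappa)^N$.

Now let $e$ run over an orthonormal basis of $\mathcal L$ and its negative. If $V_N\ne\mathcal L$, some unit vector $a\in\mathcal L$ is polar to $V_N$, and then
$$\sum_e\operatorname{dist}^2(e,V_N)\ge\sum_e(\langle a,e\rangle^+)^2=1.$$
Markov's inequality gives
$$
\mathsf{Pr}\{\mathcal L\not\subseteq\mathcal N_J\}\le2\ell(1-1/\kappa)^N. \tag{6}
$$
Outside the events in (5) and (6) we have $u\in\mathcal N_J$. Their total probability is at most $(n+\ell)(1-1/\kappa)^N$, which proves the first bound.

For the second bound, apply Lemma 1 to $u$ and put $\bar u=\nu+\frac1N\sum_iz_{\omega_i}\in\mathcal N_J$. Then $\mathsf E\|\bar u-u\|^2\le\kappa M_f^2/N$. By (2),
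$$
0\ge f(x_J)-f^*\ge\langle\bar u-u,x_J-x^*\rangle+\tfrac\mu2\|x_J-x^*\|^2\ge-\frac{\|\bar u-u\|^2}{2\mu}.
$$
Taking expectations completes the proof. $\square$

**Remark 1.** No procedure does essentially better for exact recovery. Let $Y=[0,1/\sqrt n]^n$ and $f(x)=\frac12\|x\|^2$, and draw a hidden vector $a$ uniformly from $Y$. Let $\omega\subseteq[n]$ contain each index independently with probability $1/\kappa$, and put
$$g_\omega(x)=\Big(\sum_{j\in\omega}((a_j-x_j)^+)^2\Big)^{1/2}.$$
The assumptions hold with $\mu=M_f=M_g=1$ and $c=\kappa$, and $x^*=a$. A coordinate missed by all samples is guessed exactly with probability zero. Hence any procedure that sees $N$ constraints fails to return $x^*$ with probability at least $1-\exp(-n(1-1/\kappa)^N)$.

## 3 Subgradient algorithms with a stored minibatch

Theorem 1 says nothing about the conditioning of the minibatch problem. To study it, we run the algorithms of [15] with all constraints taken from $J$.

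> **Algorithm (stored minibatch).** Draw $J$ once. Choose $x_0\in Y$, $B\ge1$, $\beta\in(0,2)$ and $\alpha_k=\frac4{\mu(k+1)}$. For $k\ge1$:
>
> 1. Select $\omega_k^1,\dots,\omega_k^B$ from $J$. Given $J$ and the previous iterations, each of them is uniform over the $N$ entries of $J$.
> 2. Set $v_k=\Pi_Y[x_{k-1}-\alpha_{k-1}s_f(x_{k-1})]$.
> 3. *Parallel case:* set $x_k=\Pi_Y\big[\frac1B\sum_{i=1}^B\mathcal T_{\omega_k^i}(v_k)\big]$.
>
>    *Sequential case:* obtain $x_k$ from $v_k$ by applying $\Pi_Y\circ\mathcal T_{\omega_k^i}$ for $i=1,\dots,B$.

Here $\mathcal T_\omega(z)=z-\beta g_\omega^+(z)d/\|d\|^2$ is the Polyak step, with $d\in\partial g_\omega(z)$ if $g_\omega(z)>0$ and with an arbitrary $d\neq0$ otherwise. The $B$ indices may be dependent. For example, one may use all of $J$ in random order at every iteration. As in [15], the output is
$$
\hat x_t=\frac1{S_t}\sum_{k=1}^t(k+1)^2x_k,\qquad S_t=\sum_{k=1}^t(k+1)^2.
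$$

### 3.1 Preliminary results

Expanding the square and using $\langle d,z-y\rangle\ge g_\omega^+(z)-g_\omega^+(y)$ when $g_\omega(z)>0$, we get
$$
\|\mathcal T_\omega(z)-y\|^2\le\|z-y\|^2-\frac{\beta g^+_\omega(z)}{\|d\|^2}\big((2-\beta)g_\omega^+(z)-2g_\omega^+(y)\big). \tag{7}
$$
The next lemma is the usual subgradient estimate, written so that it also applies to an infeasible comparison point.

**Lemma 3.** *Let Assumption 1 hold. For $y\in Y$, put $\Delta_k(y)=\|v_{k+1}-y\|^2-\|x_{k+1}-y\|^2$. Along every run of either algorithm,*
$$
f(\hat x_t)-f(y)+\frac\mu{8S_t}\sum_{k=1}^t(k+1)^3\Delta_k(y)\le\frac{4M_f^2}{\mu t}. \tag{8}
$$
*Moreover, for every $R\ge0$,*
$$
\mathsf E[f(\hat x_t)-f^*+2RG_J(\hat x_t)\mid J]\le\frac{4(M_f+2RM_g)^2}{\beta(2-\beta)\mu t}. \tag{9}
$$

*Proof.* Let $r_k=\|x_k-y\|^2$. Strong convexity gives
$$
r_{k+1}+\Delta_k(y)\le(1-\mu\alpha_k)r_k-2\alpha_k(f(x_k)-f(y))+\alpha_k^2M_f^2.
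$$
Multiplying by $\mu(k+1)^3/8$, we obtain
$$
(k+1)^2(f(x_k)-f(y))+\tfrac\mu8(k+1)^3\Delta_k(y)\le\tfrac\mu8\big((k-3)(k+1)^2r_k-(k+1)^3r_{k+1}\big)+\tfrac{2(k+1)}\mu M_f^2.
$$
The coefficient $(k-3)(k+1)^2$ is at most $k^3$ and is negative for $k=1$. Hence the terms containing $r_k$ have a nonpositive sum over $k=1,\dots,t$. The Cauchy–Schwarz inequality gives $\sum_{k=1}^t(k+1)\le2S_t/t$. Convexity of $f$ now yields (8).

Let $\gamma=\beta(2-\beta)\le1$. Relation (7) with $y=x^*$ gives
$$\mathsf E[\Delta_k(x^*)\mid J]\ge\gamma M_g^{-2}\,\mathsf E[G_J(v_{k+1})^2\mid J].$$
In the parallel case this follows by averaging. In the sequential case the first step gives this decrease, and the later steps do not increase the distance to $x^*$.

The function $G_J$ is convex and $M_g$-Lipschitz on $Y$, and $\|v_{k+1}-x_k\|\le\alpha_kM_f$. Therefore
$$
2RG_J(x_k)\le\frac{\mu\gamma(k+1)}{8M_g^2}G_J(v_{k+1})^2+\frac{8R^2M_g^2/\gamma+8RM_gM_f}{\mu(k+1)}.
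$$
Multiply by $(k+1)^2/S_t$, sum, take expectations, and add the expectation of (8) for $y=x^*$. This gives (9). $\square$

### 3.2 A nearly exact penalty

To use (9), we need a moderate $R$ for which $f+RG_J$ is almost bounded below by $f^*$. The next theorem provides it.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1/2]$, and let*
$$
N\ge C\kappa\Big(\sqrt{n\ln(1/\epsilon)}+\ln\frac1{\epsilon\delta}\Big).
$$
*With probability at least $1-\delta$, for all $x\in Y$,*
$$
\langle u,x-x^*\rangle\le\|u\|\big(100\sqrt c\,G_J(x)+\epsilon\|x-x^*\|\big), \tag{10}
$$
*and consequently*
$$
f(x)-f^*+100\sqrt c\,M_fG_J(x)\ge\frac\mu4\|x-x^*\|^2-\frac{\epsilon^2M_f^2}\mu. \tag{11}
$$

The proof changes the law of $J$ so that the points violating (10) fall into a small ellipsoid, on which sampling is reliable. With $T\approx N/\kappa$, the change of law costs a factor $\epsilon^{-\mathcal O(1+n/T)}$, while sampling fails with probability $e^{-\Omega(T)}$. Balancing the two produces the square root.

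*Proof.* Relation (11) follows from (2), (10) and Young's inequality. To prove (10), we may assume $x^*=0$ and $\|u\|=1$. Put
$$
b=\lceil32\kappa\rceil,\qquad T=\lfloor N/b\rfloor,\qquad p=257+\frac{1024\,n}T,\qquad r=\frac1{32(1+2\sqrt{n/T})}.
$$
Then $bT\ge N/2$ and $r^{-2}\le8(p-1)$.

*Step 1: a change of law.* Let $\mathcal B$ be the event that (10) fails, and suppose that $\delta_0=\mathsf{Pr}\{\mathcal B\}>0$. On $\mathcal B$, let $x=x(J)$ be the first violating point in a fixed dense sequence of $Y$. Such a point exists by continuity. Put $y=x/\langle u,x\rangle$ on $\mathcal B$, and $y=0$ elsewhere. Then $\|y\|\le1/\epsilon$, and $\langle u,y\rangle=1$ on $\mathcal B$. Define
$$\Phi(v)=\mathsf E[(\langle v,y\rangle^+)^p].$$
Let $v$ maximize $\Phi$ over the unit vectors of $\mathcal N$. The vector $v$ is deterministic, and $\Phi(v)\ge\Phi(u)=\delta_0$.

Let $\mathsf Q$ be the law with density $(\langle v,y\rangle^+)^p/\Phi(v)$ with respect to the law of $J$. It is concentrated on $\mathcal B\cap\{\langle v,y\rangle>0\}$ and satisfies
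$$
\mathsf Q\{\cdot\}\le\frac{\epsilon^{-p}}{\delta_0}\,\mathsf{Pr}\{\cdot\},\qquad \mathsf Q\{\langle v,y\rangle<1/2\}\le\frac{2^{-p}\delta_0}{\Phi(v)}\le2^{-p}. \tag{12}
$$

*Step 2: localization.* Apply Lemmas 1 and 2(a) to $v$. Split the first $bT$ samples into blocks $I_1,\dots,I_T$ of size $b$, and write
$$
\nu+\frac1b\sum_{i\in I_j}z_{\omega_i}=a_jv+w_j,\quad w_j\perp v,\qquad\quad \bar\lambda_j^2=\frac1b\sum_{i\in I_j}\lambda_{\omega_i}^2.
$$
Under the original law the triples $(a_j,w_j,\bar\lambda_j)$ are independent and identically distributed, with
$$
\mathsf E[a_j]=1,\qquad\mathsf E[(a_j-1)^2]+\mathsf E\|w_j\|^2\le\frac\kappa b\le\frac1{32},\qquad\mathsf E[\bar\lambda_j^2]\le c.
$$
The matrix $\Sigma=\mathsf E[w_jw_j^{\top}]$ has trace at most $1/32$, and its range lies in $W\cap v^\perp$.

Let $w\in W\cap v^\perp$ be a unit vector. For small $|\tau|$ we have $v+\tau w\in\mathcal N$, so the choice of $v$ gives
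$$\Phi(v+\tau w)\le(1+\tau^2)^{p/2}\Phi(v),$$
with equality at $\tau=0$. The function $\Phi$ is twice continuously differentiable, because $y$ is bounded and $p>2$. Comparing second derivatives at $\tau=0$ gives
$$
p(p-1)\,\mathsf E[(\langle v,y\rangle^+)^{p-2}\langle w,y\rangle^2]\le p\,\Phi(v).
$$
In terms of $\eta=y/\langle v,y\rangle=x/\langle v,x\rangle$, this reads $\mathsf E_{\mathsf Q}\langle w,\eta\rangle^2\le1/(p-1)$. Summing over the eigenvectors of $\Sigma$, weighted by their eigenvalues, we get $\mathsf E_{\mathsf Q}\langle\eta,\Sigma\eta\rangle\le1/(32(p-1))$. With $\mathcal E=\{h\mid\langle h,\Sigma h\rangle\le r^2\}$, Markov's inequality yields
$$
\mathsf Q\{\eta\notin\mathcal E\}\le1/4. \tag{13}
$$

*Step 3: a uniform estimate under the original law.* Call block $j$ *bad for $h$* if
$$a_j<1/2,\quad\text{or}\quad\bar\lambda_j^2>8c,\quad\text{or}\quad|\langle w_j,h\rangle|>1/4.$$
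Let $Z$ be the supremum over $h\in\mathcal E$ of the fraction of blocks that are bad for $h$.

For $h\in\mathcal E$ we have $\mathsf E|\langle w_j,h\rangle|\le r$. Let $\sigma_j$ be independent random signs. Symmetrization, followed by the contraction inequality for the absolute value [2, Chapter 11], gives
$$
\mathsf E\sup_{h\in\mathcal E}\frac1T\sum_j|\langle w_j,h\rangle|
\le r+\frac2T\,\mathsf E\sup_{h\in\mathcal E}\sum_j\sigma_j\langle w_j,h\rangle
=r+\frac{2r}T\,\mathsf E\Big\|\sum_j\sigma_j\Sigma^{-1/2}w_j\Big\|.
$$
The inverse is taken on the range of $\Sigma$, which contains $w_j$ almost surely. Since $\mathsf E\|\Sigma^{-1/2}w_j\|^2\le n$, the right side is at most $r(1+2\sqrt{n/T})=1/32$.

By the inequalities of Chebyshev and Markov, $\mathsf E[Z]\le\frac18+\frac18+\frac4{32}=\frac38$. Changing one block changes $Z$ by at most $1/T$. The bounded differences inequality $\mathsf{Pr}\{Z>\mathsf E[Z]+a\}\le e^{-2Ta^2}$ [2, Chapter 6] then gives
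$$
\mathsf{Pr}\{Z>7/8\}\le e^{-T/2}. \tag{14}
$$

*Step 4: conclusion.* Suppose that $\mathcal B$ occurs, $\langle v,y\rangle\ge1/2$, $\eta\in\mathcal E$ and $Z\le7/8$. At least $T/8$ blocks are not bad for $\eta$. For each of them, (3), the inequality $\langle\nu,x\rangle\le0$ and Cauchy–Schwarz give
$$
\frac{\langle u,x\rangle}8\le\frac{\langle v,x\rangle}4\le\langle a_jv+w_j,x\rangle\le\sqrt{8c}\,\Big(\frac1b\sum_{i\in I_j}(g^+_{\omega_i}(x))^2\Big)^{1/2}.
$$
Squaring and summing over these blocks, we obtain
$$
G_J(x)^2\ge\frac{bT}{8N}\cdot\frac{\langle u,x\rangle^2}{512\,c}\ge\frac{\langle u,x\rangle^2}{8192\,c}.
$$
Since $8192<100^2$, the point $x$ satisfies (10), which is a contradiction.

Hence (12) and (13) give $\mathsf Q\{Z>7/8\}\ge1-2^{-p}-\frac14\ge\frac12$. Combining this with (12) and (14), we get
$$\delta_0\le2\exp\big(p\ln(1/\epsilon)-T/2\big).$$
For $C$ large enough, $T$ exceeds each of $2056\ln(1/\epsilon)$, $91\sqrt{n\ln(1/\epsilon)}$ and $4\ln(2/\delta)$. Then $p\ln(1/\epsilon)\le T/4$, and $\delta_0\le2e^{-T/4}\le\delta$. $\square$

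### 3.3 Convergence rates

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1/2]$. Consider the parallel or the sequential algorithm with a stored minibatch.*

*(a) If $N\ge\kappa\ln(2n/\delta)$, then with probability at least $1-\delta$ over $J$ we have $\mathsf E[\|\hat x_t-x^*\|^2\mid J]\to0$.*

*(b) If $t\ge4$ and $N\ge C\kappa(\sqrt{n\ln t}+\ln(t/\delta))$, then with probability at least $1-\delta$ over $J$,*
$$
\mathsf E\Big[|f(\hat x_t)-f^*|+\mu\|\hat x_t-x^*\|^2+\sqrt c\,M_fG_J(\hat x_t)\;\Big|\;J\Big]\le\frac{C\kappa M_f^2}{\beta(2-\beta)\mu t}.
$$

*Proof.* (a) By Theorem 1 we may assume $x_J=x^*$. Then $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ on $X_J$. Fix $\varepsilon>0$. The points of $Y$ at which this inequality fails by at least $\varepsilon$ form a compact set on which $G_J>0$. So there is a finite $R$, depending on $J$ and $\varepsilon$, such that
$$f(x)-f^*+2RG_J(x)\ge\tfrac\mu2\|x-x^*\|^2-\varepsilon\qquad\forall x\in Y.$$
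Apply (9), let $t\to\infty$, and then let $\varepsilon\to0$.

(b) Apply Theorem 2 with $\epsilon=t^{-1/2}$. Put
$$R=100\sqrt cM_f,\qquad \phi=f(\hat x_t)-f^*,\qquad \psi=RG_J(\hat x_t)+\frac{M_f^2}{\mu t}.$$
By (11), $\phi+\psi\ge\frac\mu4\|\hat x_t-x^*\|^2$. Hence each of $|\phi|$, $\frac\mu4\|\hat x_t-x^*\|^2$ and $RG_J(\hat x_t)$ is at most $\phi+2\psi$. The claim follows from (9), since $RM_g=100\sqrt\kappa M_f$. $\square$

Thus the number of observations needed to sustain the $\mathcal O(1/t)$ rate grows only logarithmically with $t$.

## 4 Example of functional constraints attaining both thresholds

### 4.1 The construction

Fix $\kappa\ge4$, positive integers $m,L,D$, and $\theta\in(0,1]$. Put
$$
\tau=\frac1{\sqrt{32m}},\qquad R_l=\frac{2^{l-1}}\tau\quad(l\in[L]),\qquad\Lambda=2^L\sqrt{\theta D}.
$$
For probability vectors $\xi^1,\dots,\xi^L\in\mathbb R^m$ and $\zeta\in\mathbb R^D$, define
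$$
v(\xi,\zeta)=\Big(1,\;R_1\big(\xi^1-\tfrac{\mathbf 1}m\big),\;\dots,\;R_L\big(\xi^L-\tfrac{\mathbf 1}m\big),\;\Lambda\big(\zeta-\tfrac{\mathbf 1}D\big)\Big).
$$
These vectors form a polytope $K$. We regard it as a subset of $\mathbb R^n$, for any $n\ge1+Lm+D$, by appending zeros. Uniform $\xi^l$ and $\zeta$ give the first coordinate vector, which we denote by $e_0$.

Put $K_0=\emptyset$. For $i\in[m]$ and $A\subseteq[D]$, put
$$
K_i=\bigcup_{l=1}^L\Big\{v(\xi,\zeta)\;\Big|\;\xi^l_i\ge\tau,\ \ \Lambda\big(\max_j\zeta_j-\tfrac1D\big)\le2^l\Big\},\qquad K^A=\{v(\xi,\zeta)\mid\operatorname{supp}\zeta\subseteq A\}.
$$

A constraint index is a pair $\omega=(i,A)$ with independent components. The component $i$ takes each value in $[m]$ with probability $4/(\kappa m)$, and equals $0$ otherwise. The random set $A$ contains each $j\in[D]$ with the same probability $\pi>0$. We require that, for all vectors $a_1,\dots,a_D$,
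$$
\mathsf E\Big\|\frac1\pi\sum_{j\in A}a_j\Big\|^2\le\Big\|\sum_{j=1}^Da_j\Big\|^2+\frac{\kappa-1}{1+\theta}\sum_{j=1}^D\|a_j\|^2. \tag{15}
$$
Two such distributions are given in the proof of Theorem 4. The problem is
$$
\begin{gathered}
f(x)=\tfrac12\|x-e_0\|^2,\qquad Y=\{x\mid\|x\|\le1\},\\
X_\omega=\{x\mid\langle v,x\rangle\le0\ \ \forall v\in K_i\cup K^A\},\qquad g_\omega(x)=\operatorname{dist}(x,X_\omega).
\end{gathered} \tag{16}
$$

To prove linear regularity, we write each vector of $K$ as an expectation of sampled normals. A vector of norm about $2^l$ is split using the block $\xi^l$. This block can run out of room only if the vector is longer, and in that case a later block is used. The block $\zeta$ ends the chain.

**Lemma 4.** *Under (15), problem (16) satisfies Assumptions 1 and 2 with $\mu=M_g=1$, $M_f=2$ and $c=\kappa$. Its solution is $x^*=0$.*

*Proof.* We claim that, for each $v=v(\xi,\zeta)\in K$, there are vectors $v_\omega$ in the convex cone generated by $K_i\cup K^A$ such that
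$$
\mathsf E[v_\omega]=v,\qquad\mathsf E\|v_\omega\|^2\le\kappa\|v\|^2. \tag{17}
$$

*Case $\|v\|<2^L$.* Since $\|v\|\ge1$, there is $l\in[L]$ with $2^{l-1}\le\|v\|<2^l$. Let $H=\{i\in[m]\mid\xi_i^l\ge1/(2m)\}$. If $|H|<m/2$, then
$$\|v\|^2\ge R_l^2\cdot\frac m2\cdot\frac1{4m^2}=4^l,$$
which is impossible. Hence $|H|\ge m/2$.

For $i\in H$, let $v^i$ be obtained from $v$ by replacing $\xi^l$ with $\xi^l+\tau(e_i-\mathbf 1_H/|H|)$. Since $\tau/|H|\le1/(2m)$, this is a probability vector whose $i$th entry is at least $\tau$. The entries of the last block are unchanged and are at most $\|v\|<2^l$. Thus $v^i\in K_i$.

The average of the vectors $v^i$ over $H$ is $v$, and $\|v^i-v\|\le R_l\tau\le\|v\|$. So the average of $\|v^i\|^2$ is at most $2\|v\|^2$. Put $v_\omega=v^i/\mathsf{Pr}\{i\in H\}$ if $i\in H$, and $v_\omega=0$ otherwise. Since $\mathsf{Pr}\{i\in H\}\ge2/\kappa$, relation (17) holds.

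*Case $\|v\|\ge2^L$.* Put $a_j=\zeta_j\,v(\xi,e_j)$ and $v_\omega=\pi^{-1}\sum_{j\in A}a_j$. Then $\mathsf E[v_\omega]=\sum_ja_j=v$. Let $v'$ denote $v$ without its last block. Since $\|\zeta\|\le1$ and $\|\zeta-\mathbf 1/D\|^2=\|\zeta\|^2-1/D$, we have
$$
\sum_j\|a_j\|^2\le\|\zeta\|^2(\|v'\|^2+\Lambda^2)\le\|v\|^2+\frac{\Lambda^2}D\le(1+\theta)\|v\|^2.
$$
Now (15) gives (17), and the claim is proved.

By homogeneity, (17) holds on the closed convex cone $\mathbb R_+K$. Let $K^\circ$ be its polar. For any $x$, the vector $v=x-\Pi_{K^\circ}[x]$ lies in $\mathbb R_+K$, and
$$
\|v\|^2=\langle v,x\rangle=\mathsf E\langle v_\omega,x\rangle\le\mathsf E[\|v_\omega\|g_\omega(x)]\le\sqrt\kappa\,\|v\|\big(\mathsf E[g_\omega(x)^2]\big)^{1/2}.
$$
Therefore $\operatorname{dist}^2(x,K^\circ)\le\kappa\,\mathsf E[g_\omega(x)^2]$. Every $X_\omega$ contains $K^\circ$, so $X=Y\cap K^\circ$. Projection onto $K^\circ$ maps $Y$ into $Y$, and Assumption 2 follows.

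Assumption 1 is immediate. Finally, $e_0\in K$ implies $f(x)\ge f(0)+\frac12\|x\|^2$ on $X$, so $x^*=0$. $\square$

We next find points that have value below $f^*$ and satisfy many constraints.

**Lemma 5.** *Let $s\ge1$ and $h=2D/\Lambda=2^{1-L}\sqrt{D/\theta}$. Assume (15) and*
$$
m\ge128s^2(L+2^Lh)^2,\qquad Lh^2\le1. \tag{18}
$$
*For $I\subseteq[m]$ with $|I|\le s$ and for $j\in[D]$, put*
$$
y^{I,j}=\frac1{21s}\big(1,\,-b_1\mathbf 1_I,\,\dots,\,-b_L\mathbf 1_I,\,he_j\big),\qquad b_l=2^{2-l}+2h.
$$
*Then $y^{I,j}\in Y$ and $f(y^{I,j})\le f^*-\frac1{42s}$. Moreover, $y^{I,j}\in X_{(i,A)}$ whenever $i\in I\cup\{0\}$ and $j\notin A$.*

*Proof.* Let $\bar y=21s\,y^{I,j}$. Then
$$
\|\bar y\|^2\le1+h^2+s\sum_{l=1}^L(2\cdot4^{2-l}+8h^2)\le2+s\big(\tfrac{32}3+8\big)\le21s.
$$
Hence $y^{I,j}\in Y$ and $f(y^{I,j})-f^*\le-\frac1{21s}+\frac1{42s}$.

Since $b_lR_l=(2+2^lh)/\tau$, we have
$$
\langle\bar y,v(\xi,\zeta)\rangle=1+\sum_{l=1}^L\frac{2+2^lh}\tau\Big(\frac{|I|}m-\sum_{i\in I}\xi_i^l\Big)+h\Lambda\Big(\zeta_j-\frac1D\Big).
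$$
By (18), the terms containing $|I|/m$ add up to at most $2s(L+2^Lh)/(\tau m)\le1$.

If $v\in K_i$ with $i\in I$, let $l$ be an index as in the definition of $K_i$. Then $\langle\bar y,v\rangle\le2-(2+2^lh)+2^lh=0$. If $v\in K^A$ with $j\notin A$, then $\zeta_j=0$ and $\langle\bar y,v\rangle\le2-h\Lambda/D=0$. $\square$

### 4.2 Lower bounds

**Theorem 4.** *Let $\kappa\ge4$ and $N\ge\kappa$. In each of the following cases there is a problem of the form (16) in $\mathbb R^n$, satisfying Assumptions 1 and 2 with $\mu=M_g=1$, $M_f=2$ and $c=\kappa$, that has the stated property.*

*(a) If $n(1-1/\kappa)^N\ge C(N/\kappa)^4$, then with probability at least $3/4$,*
$$f(x_J)\le f^*-\frac\kappa{1344N}.$$

*(b) If $L\ge3$ is an integer and $n\ge CL^3(N/\kappa)^2$, then with probability at least $7/8$ there is $y\in Y$ with*
$$f(y)\le f^*-\frac\kappa{1344N},\qquad\max_{1\le k\le N}g_{\omega_k}(y)\le2^{-L}.$$

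*Proof.* Write $\omega_k=(i_k,A_k)$, and let $I$ be the set of nonzero values among $i_1,\dots,i_N$. Put $s=32N/\kappa$, so that $\frac1{42s}=\frac\kappa{1344N}$. Since $\mathsf E|I|\le4N/\kappa$, we have $|I|\le s$ with probability at least $7/8$. In both parts, $m$ is the least integer allowed by (18).

(a) Put $\theta=\kappa/N$, and let $A$ contain each $j$ independently with probability $\pi=(1+\theta)/(\kappa+\theta)$. Then $(1-\pi)/\pi=(\kappa-1)/(1+\theta)$, so (15) holds with equality. Also,
$$
(1-\pi)^N=\frac{(1-1/\kappa)^N}{(1+1/N)^N}\ge\frac{(1-1/\kappa)^N}e.
$$
Take $D=\lceil3e(1-1/\kappa)^{-N}\rceil$. The probability that $A_1,\dots,A_N$ cover $[D]$ is at most $\exp(-D(1-\pi)^N)\le e^{-3}<1/8$. Take $L=\lceil\log_2(4D/\theta)\rceil$. Then $h^2\le2^{-L}$, so (18) holds.

With probability at least $3/4$, we have $|I|\le s$ and some $j$ is not covered. By Lemma 5 the point $y^{I,j}$ then lies in $X_J$, which gives the bound on $f(x_J)$.

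It remains to count dimensions. We have $L=\mathcal O(N/\kappa)$ and $L+2^Lh=\mathcal O(\sqrt{D/\theta})$. Hence $m=\mathcal O((N/\kappa)^3D)$, and
$$1+Lm+D\le C(N/\kappa)^4(1-1/\kappa)^{-N}\le n.$$

(b) Put $D=2$ and $\theta=1/2$, and let $A$ be $\{1\}$ or $\{2\}$ with equal probability. The left side of (15) is $2(\|a_1\|^2+\|a_2\|^2)$, so (15) holds because $\kappa\ge4$. Here $h=2^{2-L}$, and $Lh^2\le1$ for $L\ge3$. We have $m=\lceil128s^2(L+4)^2\rceil$, so $1+Lm+D\le CL^3(N/\kappa)^2\le n$.

Suppose $|I|\le s$. By Lemma 5, each sampled set $X_{\omega_k}$ contains $y^{I,1}$ or $y^{I,2}$. These two points are at distance $\sqrt2h/(21s)\le2^{-L}$. Thus $y=y^{I,1}$ has the required properties. $\square$

**Remark 2.** Theorems 1 and 4(a) exhibit a cutoff. Let $\kappa\ge4$, $n\ge3$ and
$$N^*=\frac{\ln n}{\ln(\kappa/(\kappa-1))}.$$
For $\kappa\le N\le N^*-C\kappa\ln\ln n$, the worst-case value of $\mathsf E[f^*-f(x_J)]$ over problems with $\mu=1$ and $M_f=2$ is $\Theta(\kappa/N)$. For $N\ge N^*+\kappa\ln(2/\delta)$, the error is zero with probability at least $1-\delta$ on every problem. In particular, the error of $x_J$ has no dimension-free exponential bound.

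Part (b) shows that far beyond $N^*$ the minibatch problem can still be very badly conditioned. This slows down the algorithms.

**Corollary 1.** *Let $\kappa\ge4$, $N\ge\kappa$, $\beta\in(0,2)$ and $B,t\ge1$. Suppose that*
$$
n\ge C\,(N/\kappa)^2\,\ln^3\!\frac{16Bt}{2-\beta}.
$$
*Then there is a problem in $\mathbb R^n$, with the constants of Theorem 4, for which the following holds with probability at least $7/8$ over $J$. For both algorithms, every starting point and every selection of indices from $J$,*
$$
f^*-f(\hat x_t)\ge\frac\kappa{1344N}-\frac{17}t.
$$

*Proof.* Apply Theorem 4(b) with $L=\lceil\log_2(16Bt/(2-\beta))\rceil$, and let $y$ be the point it provides. A distance function has subgradients of norm one wherever it is positive. Maximizing the last term of (7) over $g_\omega^+(z)$ shows that a Polyak step for a stored constraint increases the squared distance to $y$ by at most $\beta4^{-L}/(2-\beta)$. Hence, in both algorithms,
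$$\Delta_k(y)\ge-\frac{2B\,4^{-L}}{2-\beta}\ge-\frac1{t^2}.$$
Now (8) gives $f(\hat x_t)-f(y)\le\frac{16}t+\frac{t+1}{8t^2}\le\frac{17}t$. $\square$

Fix $B$ and $\beta$, and let $N\ge\kappa\ge4$. By Corollary 1, a worst-case guarantee of order $\kappa/t$ for these algorithms requires
$$N=\Omega\big(\min\{t,\ \kappa\sqrt{n/\ln^3t}\}\big).$$
The first term is the number of observations used with one fresh sample per iteration. The second matches Theorem 3(b) up to logarithmic factors.

## 5 Extensions

The proofs of (5), (6) and (10) use the objective only through one fixed normal vector $u$. They apply to any fixed point of $X$ and any fixed normal vector at that point, under Assumptions 1(a), 1(c) and 2 alone. Thus, if $f$ is merely convex and (1) has a solution, the minibatch problem has optimal value exactly $f^*$ with probability at least $1-2n(1-1/\kappa)^N$. With the same probability bound, a given solution of a variational inequality on $X$ also solves it on $X_J$, whether or not the operator is monotone.

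Three questions remain open. The logarithmic factors in Theorem 3(b) and Corollary 1 do not match. We do not know whether about $\kappa\sqrt n$ stored constraints also give the rate $\mathcal O(1/t)$ for $\operatorname{dist}(\hat x_t,X)$. Finally, our proofs require the entries of $J$ to be independent, whereas [15] allows dependence within a minibatch.

## 6 Conclusions

For strongly convex problems with bounded subgradients and independently sampled, linearly regular constraints, the minibatch subgradient algorithms do not need new constraints at every iteration. One stored minibatch of about $\kappa\ln n$ constraints determines the exact solution and makes both algorithms converge to it. A minibatch of about $\kappa\sqrt n$ constraints, up to logarithmic factors, also preserves the $\mathcal O(1/t)$ rate for suboptimality and for the squared distance to the solution. For $\kappa\ge4$, one polyhedral construction shows that the first size is optimal to leading order, and that the second is optimal for these algorithms up to logarithmic factors.
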